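# Approximating the Optimal Excess Age of Information in Wireless Uplink Networks with Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—An access point schedules one device per slot over links with independent erasures. Updates arrive at the devices according to independent Bernoulli processes, each device keeps its newest update, and the access point sees a timestamp only when a transmission succeeds. For the weighted age of information (AoI) in this model, Liu, Zhang, Gong and Chen proved a performance ratio of $2/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest arrival rate. Zhao and Kadota later obtained the ratio 4. We obtain the ratio $1+\varepsilon$ against the best policy with the same observations, for arbitrary known rational weights, arrival rates and success probabilities. The guarantee holds even for the *excess* AoI, which remains after subtracting the age of the updates at the devices. The policy is computed in time $a(\varepsilon)$ times a fixed polynomial in the input length, where $a$ is a tower function. We also prove a closed-form lower bound. It shows that the simple Partially Observable Max-Weight policy with square-root weights is within a factor 2 of the same optimum, and within a factor $12/\pi$ for the excess AoI.

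**Index Terms**—Age of information, multiuser scheduling, partial observations, approximation scheme.

## I. Introduction

Monitoring and control over wireless links depend on recent information. The age of information (AoI) measures how old the newest delivered update is [2]. When many devices share a channel, their ages are governed by the order in which they transmit.

In downlink networks, the access point (AP) holds the updates and knows their timestamps. Kadota *et al.* [3] proved performance guarantees for randomized, Max-Weight and index policies. Kadota and Modiano [4] obtained the ratio 4 for Bernoulli arrivals and one-packet buffers.

In uplink networks, the AP must spend a transmission to learn whether a device has anything new. Liu, Zhang, Gong and Chen [1] described the resulting belief states and proposed the Partially Observable Max-Weight (POMW) policy. Their upper bound [1, Th. 2] leads to the guarantee $2/\lambda_{\min}$ [1, Cor. 2]. A multi-antenna extension appears in [6]. Zhao and Kadota [5, Ths. 4 and 7, Remark 5] analyzed Max-Weight with estimated timestamps and obtained the ratio 4 for Bernoulli arrivals. This is the best published guarantee that we know for this model.

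These results leave open how closely the optimum can be approached in polynomial time. Moreover, a ratio on the total AoI says little when updates are rare. Every policy pays the mean age $1/\lambda_i$ of the update stored at device $i$, and this term can hide all differences between schedulers. We therefore subtract it and approximate the remainder, the *excess AoI*. Our contributions, all for the Bernoulli model of [1], are as follows.

- We compute a policy whose excess AoI is at most $1+\varepsilon$ times the optimum under partial observations, together with a lower bound that certifies this (Theorem 3). The same ratio follows for the total AoI. For rational data the running time is $a(\varepsilon)$ times a fixed polynomial in the input length. The arrival rates and success probabilities need not be bounded away from zero. The function $a$ is a tower of exponentials, so this is a result about approximability and not a practical scheduler.
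- We prove a closed-form lower bound that uses the fact that arrivals are hidden (Theorem 1). With square-root weights, POMW then has ratio 2 for the total AoI and $12/\pi$ for the excess AoI, against the same optimum (Corollary 1).

The closest approximation scheme is that of Kenyon, Schabanel and Young [7] for data broadcast. Up to an additive constant, its single-channel case without broadcast costs is our problem with all arrival rates and success probabilities equal to one. We borrow its separation of important, numerous and negligible items, and its stretching of a schedule at a random offset. We also use the shifting technique of [8], linear programs conditioned on a shared history as in [9], a simulated system that guides the real one as in [10], and priority to short periods as in [11]. The added difficulties are that timestamps are hidden, and that a device's transmissions and arrivals may occur on two unrelated time scales.

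***Notations:*** We write $z^+=\max\{z,0\}$ and use $0^0=1$. Geometric variables take values in $\{1,2,\dots\}$. Constants in $O(\cdot)$ are absolute.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ devices, called nodes. Node $i$ has weight $\omega_i>0$, arrival rate $\lambda_i\in(0,1]$ and success probability $p_i\in(0,1]$. Put $\gamma_i=1-\lambda_i$. The *local age* satisfies $d_{t+1,i}=1$ with probability $\lambda_i$, and $d_{t+1,i}=d_{t,i}+1$ otherwise. We call $t$ an *epoch* of node $i$ if $d_{t,i}=1$.

In each slot the AP schedules at most one node, which sends its newest update. The attempt succeeds with probability $p_i$. All arrivals and channel outcomes are independent. A success in slot $t$ reveals $d_{t,i}$, and we say that it *delivers* the latest epoch up to $t$. A policy is any causal, possibly randomized, rule based on the parameters and these observations.

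### B. Information Freshness Metric

The AoI satisfies $D_{t+1,i}=d_{t,i}+1$ after a success and $D_{t+1,i}=D_{t,i}+1$ otherwise. Initially $d_{0,i}=D_{0,i}=1$, and we count slot 0 as a success of every node. Define

$$R^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_i\omega_i\mathbb E D_{t,i},\qquad R^*=\inf_\pi R^\pi,$$

$$R_0=\frac1N\sum_i\frac{\omega_i}{\lambda_i},\qquad R_1=\frac1N\Big(\sum_i\sqrt{\omega_i/p_i}\Big)^2 .$$

Since $\mathbb Ed_{t,i}\to1/\lambda_i$, the *excess AoI* $R^\pi-R_0$ is the weighted long-run average of $D_{t,i}-d_{t,i}\ge0$.

### C. Belief States

Drop the node index. Suppose that the last success before slot $t$ occurred in slot $t-m_t$ and revealed the local age $k_t$, so that $D_t=k_t+m_t$. Later epochs have not affected any observation. Hence, as in [1, Prop. 1], given the AP's information,

$$\Pr(d_t=l)=\lambda\gamma^{l-1}\ \ (1\le l\le m_t),\qquad \Pr(d_t=D_t)=\gamma^{m_t}. \tag{1}$$

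The conditional mean of $D_t-d_t$ is therefore

$$G_t=\sum_{l=1}^{m_t}\lambda\gamma^{l-1}(D_t-l)=\sum_{l=1}^{m_t}w_l(k_t),\qquad w_l(k)=1-\gamma^l+\lambda(k-1)\gamma^{l-1}. \tag{2}$$

The POMW policy with parameters $\beta_i$ schedules a node maximizing $\beta_ip_iG_{t,i}$.

## III. Frame Model Formulation and Simplification

We sort the nodes by time scale and formulate a finite control problem for each scale. Each problem passes a short list of solutions to the next slower scale.

### A. Classification of the Nodes

Let $s_i$ be the power of two with $s_i\le\sqrt{\omega_i/p_i}<2s_i$. Define the *share* and two time scales of node $i$ by

$$\mu_i=\frac{s_i}{\sum_l s_l},\qquad x_i=\frac1{p_i\mu_i},\qquad y_i=\max\{x_i,1/\lambda_i\}.$$

Divide all weights by $4(\sum_l s_l)^2$. This changes no ratio and gives

$$\omega_ix_i\le\mu_i,\qquad 1/4\le NR_1\le1. \tag{3}$$

Fix an integer $n\ge100$ and put $H=n^7$ and $C=H^2$. For a positive multiple $K$ of $n$, put

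$$g=K^{20},\qquad M=g^{3n^2+1},\qquad F=F(K)=(MQ)^{10K},\qquad\delta=\frac1{48nK}.$$

Here $Q$ is a computable integer bound on the number of strategies in Definition 1 below. It depends only on $n$ and $K$. Direct substitution gives

$$2CK/g\le\delta,\qquad nC/\delta\le M,\qquad e^{-g/(72n^2)}\le M^{-3},\qquad F\ge M^{10}Q^{2K}. \tag{4}$$

We make two choices by averaging.

1. Let $K_0=n$ and $K_{l+1}=F(K_l)$. Choose $l<n^2$ so that the nodes with $1/\mu_i$ or $y_i/x_i$ in $(K_l,K_{l+1}]$ have total share at most $2/n^2$. Set $K=K_l$.
2. Choose $r\in\{1,\dots,n^2\}$ so that, with $\tau_j=g^{3(r+jn^2)}$, the nodes with $x_i$ or $y_i$ in $\bigcup_{j\ge0}[\tau_j,g^3\tau_j)$ have total share at most $2/n^2$.

Set these nodes aside and call the others *retained*. A retained node is *heavy* if $1/\mu_i\le K$, and *light* if $1/\mu_i>F$. Separately, it is *ordinary* if $y_i/x_i\le K$, and *sparse* if $y_i/x_i>F$. There are at most $K$ heavy nodes.

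*Band* 0 is $[1,\tau_0)$, and band $j\ge1$ is $[g^3\tau_{j-1},\tau_j)$. A retained node belongs to the band containing $x_i$. The *signal band* of a sparse node is the band containing $y_i$, which is strictly higher. Band 0 contains no light node. Let $j^*$ be the highest band in use. It is polynomially bounded in the input length.

Band $j$ divides time into *frames* of length $B_j=g\tau_j$ and *steps* of length $b_j$, where $b_0=1$ and $b_j=gB_{j-1}$. A frame has $M_j\le M$ steps. For $j\ge1$, a step consists of $g$ frames of band $j-1$, its *subframes*. Every number $x$ in band $j$ satisfies $gx\le B_j$, and also $gb_j\le x$ if $j\ge1$. Thus, for a node $i$ in band $j$,

$$\frac1{p_ib_j}\le M\mu_i,\qquad p_ib_j\le\frac Kg\ \ (i\text{ heavy},\ j\ge1),\qquad\text{and}\quad\sum_{l\text{ light}}\mu_l^2\le\frac1F. \tag{5}$$

### B. Coarse Costs

For a retained node, define

$$f_i(D,m)=\begin{cases}D,&\lambda_ix_i\ge1,\\ \sum_{l=1}^m\lambda_i\gamma_i^{l-1}(D-l)^+,&\lambda_ix_i<1.\end{cases}$$

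Let $J_0$ be the sum of $\omega_i/\lambda_i$ over the retained nodes of the first kind. By (3), $J_0\le1$. By (2), under every policy,

$$\sum_{i\text{ retained}}\omega_i\mathbb E[D_{t,i}-d_{t,i}]=\sum_{i\text{ retained}}\omega_i\mathbb Ef_i(D_{t,i},m_{t,i})-J_0+o(1). \tag{6}$$

***Proposition 1:*** The function $f_i$ is nondecreasing in both arguments. For integers $D\ge2$, $m\ge1$ and $a,a'\ge0$,

$$f_i(D+a,m+a')\le f_i(D,m)+\frac{a(x_i+m+a')+a'D}{y_i}, \tag{7}$$

$$f_i(D+a,m+a')\le\Big(1+\frac{16a}D\Big)\Big(1+\frac{a'}m\Big)f_i(D,m)\quad\text{if }a\le3D. \tag{8}$$

*Proof:* Monotonicity and the case $f_i=D$ are immediate. Otherwise $y_i=1/\lambda_i$. Adding $a'$ summands adds at most $a'\lambda_iD$, and then raising $D$ adds at most $a\lambda_i(m+a')$. This gives (7).

Let $\Sigma=\sum_{l\le\min\{m,D\}}\lambda_i\gamma_i^{l-1}$. Chebyshev's sum inequality gives $f_i(D,m)\ge\Sigma(D-1)/2\ge\Sigma D/4$. Raising $D$ by $a\le3D$ affects only summands with $l\le\min\{m,4D\}$, so it adds at most $4a\Sigma$. The summands decrease in $l$, so raising $m$ costs a factor of at most $1+a'/m$. ∎

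Number the steps of each frame from 1. Let the *indicator* $A_{i,s}$ equal 1 if node $i$ has an epoch in step $s$. For a sparse node, this refers to the steps of its signal band. In the real network, a node is *polled* in a step of its own band if it has a success there.

Consider an ordinary node in step $s$ of band $j$. Let $s'$ be its last polled step up to $s$, and $s''$ the last step up to $s'$ with indicator 1. Each is 0 if the frame contains no such step. Put

$$\tilde m_i=\min\{1+b_j(s-s'),\lfloor Hx_i\rfloor\},\qquad \tilde D_i=\min\{2+b_j(s-s''),\lfloor Hy_i\rfloor\}. \tag{9}$$

For a sparse node, $\tilde m_i$ is defined in the same way. Its $\tilde D_i$ is computed by (9) in the signal band, as if every step were polled. It is thus independent of scheduling and constant during each frame of the node's own band.

For a light sparse node, the search for $s''$ also continues into earlier frames. Its $\tilde D_i$ then depends on at most $M$ consecutive indicators and, after an initial period, has a fixed law. We call this value its *type*.

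The *coarse cost* of node $i$ is $\omega_if_i(\tilde D_i,\tilde m_i)$. It lies in $[0,C\mu_i]$, and extra polls cannot increase it.

### C. Plans and Menus

The *environment* $\mathbf e$ of band $j$ lists $\tilde D_i$ for the heavy sparse nodes in bands at most $j$ whose signal band exceeds $j$. It is constant during a frame and has at most $(M+1)^K$ values. It is empty for $j=j^*$.

We construct finite lists $\mathcal M_j(\mathbf e)$, called *menus*. Each *item* of a menu is a plan with a label $(c,u)$. The label will bound the coarse cost and the channel use per slot of bands $0,\dots,j$. The menu $\mathcal M_{-1}$ has one empty item, labeled $(0,0)$.

***Definition 1:*** In the *frame model* for $(j,\mathbf e)$, the indicators are independent and have their true probabilities. Each light sparse node of band $j$ starts with a known type, drawn independently from its law. Polling an ordinary node in step $s$ reveals $A_{i,1},\dots,A_{i,s}$. A *plan* specifies three stages for each step $s$.

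1. The indicators $A_{i,s}$ of heavy nodes with signal band $j$ are revealed. A deterministic *strategy* $\chi$ then gives *quanta*, one at a time, to the heavy nodes of band $j$. It uses only what stage 1 has revealed so far in the frame. A quantum consists of $q$ attempts. It reveals whether any attempt succeeds, and if so it polls the node. For $j\ge1$, $q=b_j/g$ and at most $g+K$ quanta are allowed per step. For $j=0$, $q=1$ and at most one is allowed.
2. Let the *history* $h$ be the record of stage 1 in steps $1,\dots,s$. Each light node of band $j$ is polled independently, with a probability depending on $h$ and on its own *state*. The state consists of its last polled step and its revealed indicators or type.
3. The history determines the environment $\mathbf e(h)$ of band $j-1$. An item $(c,u)$ of $\mathcal M_{j-1}(\mathbf e(h))$ is drawn from a distribution depending on $h$.

The *cost* of the step is the coarse cost of band $j$ plus $c$. Its *load* is $q/b_j$ per quantum, plus $1/(p_ib_j)$ per polled light node, plus $u$.

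Let $P_\chi(h)$ be the probability of $h$. Let $c(h)$ and $\ell(h)$ be the expected cost and load of its last step, given $h$. Summing over the histories of all steps, put

$$\bar c=\frac1{M_j}\sum_hP_\chi(h)c(h),\qquad\bar\ell=\frac1{M_j}\sum_hP_\chi(h)\ell(h).$$

For a price $\nu\ge0$, define

$$\Phi_j(\nu,\mathbf e)=\min_{\text{plans}}\{\bar c+\nu\bar\ell:\ \ell(h)\le1+1/n\ \ \forall h\},\qquad\Psi_j(\nu,\mathbf e)=\min_{(c,u)\in\mathcal M_j(\mathbf e)}(c+\nu u).$$

Call a band *active* if it contains a heavy node or is the signal band of one. At most $2K$ bands are active. An inactive band has one strategy and deterministic histories. Put $\epsilon_j=\delta$ for active bands and $\epsilon_j=0$ otherwise. Let $\Delta=1/(48n(j^*+1))$, and let $C_j$ be $C$ times the total share of bands $0,\dots,j$.

***Proposition 2:*** For rational data, menus with the following properties can be computed in time equal to a function of $n$ times a fixed polynomial in the input length.

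- Each menu contains an *idle* item $(C_j,0)$, which schedules nothing in any band.
- Every other item satisfies $\ell(h)\le1+3/(2n)$ for all $h$, $\ u\ge\bar\ell+\epsilon_j$, and $\min\{\bar c+\epsilon_j,C_j\}\le c\le C_j$.
- For all $\nu\ge0$,

$$\Psi_j(\nu,\mathbf e)\le\Phi_j(\nu,\mathbf e)+(1+\nu)(6\Delta+\epsilon_j). \tag{10}$$

*Proof:* See Appendix A. ∎

## IV. Nested-Frame Policy

The Nested-Frame (NF) policy simulates the plans and tries to carry out their polls on the real channel.

*Slots.* Draw a phase $\varphi$ uniformly modulo $n$. The policy numbers its *regular* slots consecutively. After each regular slot whose number is congruent to $\varphi$, it inserts two *overflow* slots and one *probe* slot, which are *attached* to that regular slot. Each probe slot is given independently to node $i$ with probability $\mu_i$, including the nodes set aside.

Steps and frames are measured in regular slots and include their attached slots. Regular and overflow slots are *service* slots. A step of band $j\ge1$ has exactly $(1+2/n)b_j$ service slots.

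*Shadow arrivals.* A model poll reveals more than a real one. The AP therefore keeps a *shadow* bit for each node and slot, and sets these bits as follows.

- At every reception from node $i$, it moves backward from the current slot through the unset positions. It copies the true epoch indicators until it has copied a 1. The received timestamp determines all these bits. It fills any remaining unset earlier positions with fresh Bernoulli($\lambda_i$) bits.
- If a plan needs a bit that is still unset, the AP fills all unset positions up to it with fresh Bernoulli($\lambda_i$) bits. Only these bits are called *guessed*.

Hence a shadow 1 that is not guessed lies at or before an epoch that has already been delivered.

The simulated $A_{i,s}$ is the OR of the shadow bits in a *window*. For an ordinary node of band $j$, the window is the $b_j$ consecutive slots ending with the first slot of step $s$. For a sparse node with signal band $j'$, it is the first $b_{j'}$ slots of the preceding step of that band, and it is read when step $s$ begins. The windows of a node are disjoint.

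**Algorithm 1: NF Policy**

During the first $B_{j^*}$ regular slots, only probe and maintain the shadow bits. Then, in every frame of band $j^*$, run the item of $\mathcal M_{j^*}$ with the least $c$. To run a plan, do the following in each step $s$.

1. Read the indicators that open stage 1. Form the history $h_s^0$ in which all quanta of this step fail.
2. Issue these quanta as *requests*. Draw the light polls prescribed for $h_s^0$, and request each selected node to transmit until it succeeds. For each subframe, independently draw an item as prescribed for $h_s^0$, and run it.
3. Give each service slot to an unfinished request of the lowest band that has one. Requests expire at the end of their step.
4. At the end of the step, draw the outcomes of any unserved attempts of the quanta. If all quanta failed, set $h_s=h_s^0$ and record the light polls already drawn. Otherwise the step is *interrupted*. In that case, keep the quanta up to the first successful one, and simulate the rest of stage 1 and all of stage 2 with fresh draws. Update the states from the recorded polls and the shadow indicators.

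A recorded poll is *fictitious* if no packet of that node was received during the step.

***Proposition 3:*** The NF policy has the following properties.

(a) The simulated process is independent of $\varphi$. Given the item run in a frame, its histories and light states have the law in Definition 1.

(b) When an item $(c,u)$ of band $j$ is run, bands $0,\dots,j$ have expected average simulated coarse cost at most $c$. Their requests have expected total length at most $uB_j$.

(c) Let $\alpha_i$ be the expected fraction of steps in which node $i$, of band $j(i)$, has a fictitious poll, over any whole number of frames of band $j^*$. Then $\sum_i\alpha_i/(p_ib_{j(i)})\le9K^2/g$.

*Proof:* See Appendix B. ∎

## V. Performance Analyses

We first prove a closed-form lower bound. We then bound the additive error of the NF policy and combine the two results.

### A. A Lower Bound under Partial Observations

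***Theorem 1:*** In the model of Section II,

$$R^*\ge\max\Big\{R_0+\frac\pi{12}R_1,\ \frac{R_0+R_1}2\Big\}.$$

*Proof:* See Appendix C. ∎

***Corollary 1:*** The POMW policy with $\beta_i=\sqrt{\omega_i/p_i}$ satisfies

$$R^{POMW}\le2R^*,\qquad R^{POMW}-R_0\le\frac{12}\pi(R^*-R_0).$$

*Proof:* It suffices to show $R^{POMW}\le R_0+R_1$. This is the drift bound of [4] and [5, Th. 7], whose proof we recall. With $S=\sum_i\beta_i$, the conditional drift of $\sum_i\beta_iD_{t,i}$ is

$$S-\max_i\beta_ip_iG_{t,i}\le S-\sum_i\frac{\beta_i}S\beta_ip_iG_{t,i}=S-\frac1S\sum_i\omega_iG_{t,i}.$$

Taking expectations and averaging over time gives $N(R^{POMW}-R_0)\le S^2=NR_1$. ∎

### B. Upper Bound of the NF Policy

Put $\Psi^*=\Psi_{j^*}(0)$ and $L=R_0+(\Psi^*-J_0-1/n)/N$.

***Theorem 2:*** There is an absolute constant $c_0$ such that, under the normalization (3),

$$L\le R^*\le R^{NF}\le L+\frac{c_0}{nN}.$$

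*Proof:* See Appendix D for the first inequality and Appendix E for the last. ∎

### C. Performance Guarantee of the NF Policy

***Theorem 3:*** There are a computable function $a$ and a deterministic algorithm with the following property. Given $\varepsilon\in(0,1]$ and a network of Section II with rational parameters of total bit length $\Lambda$, it outputs in time $a(\varepsilon)\Lambda^{O(1)}$ a randomized NF policy and a number $L\le R^*$ such that

$$R^{NF}-R_0\le(1+\varepsilon)(L-R_0)\le(1+\varepsilon)(R^*-R_0).$$

In particular, $R^{NF}\le(1+\varepsilon)R^*$. The policy takes expected time $a(\varepsilon)\Lambda^{O(1)}$ per slot.

*Proof:* Theorem 1 and (3) give $N(R^*-R_0)\ge\pi/48>1/16$. Take $n=\max\{100,\lceil32c_0/\varepsilon\rceil\}$. Theorem 2 gives $N(R^{NF}-L)\le\varepsilon/32$, and hence $N(L-R_0)\ge1/32$. The guarantee follows, and it is preserved when the normalization is undone. Proposition 2 bounds the construction time.

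During execution, the AP stores the current plans, states and counters. Of the shadow bits, it needs only their OR in each of $O(M)$ windows per node. All its draws have rational probabilities, or probabilities $1-(1-p)^l$ with $p$ and $l$ of polynomial bit length. The latter are sampled exactly in expected polynomial time by comparing a lazily generated uniform number with successively finer approximations. ∎

***Remark 1:*** A guarantee on the excess AoI is strictly stronger than one on the total AoI. Let $\omega_i=p_i=1$ and $\lambda_i=\lambda$. Uniform random scheduling has excess $N$, while round robin has excess $(N+1)/2$. Yet the total-AoI ratios of both tend to 1 as $\lambda\to0$.

***Remark 2:*** The ratios in [1] and [5] use a lower bound $L_B$ that also applies to fully observing schedulers, whereas ours use $R^*$. A different benchmark is unavoidable. For $N=1$ and $\omega=p=1$, we have $R^*=1+1/\lambda$, while the bound in [1] is $L_B=(1/\lambda+3)/2$. So no policy has a uniform ratio below 2 against $L_B$.

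## VI. Conclusions

For the single-channel uplink with hidden Bernoulli arrivals and known rational parameters, the optimal excess AoI can be approximated within any fixed factor above 1 in polynomial time. The degree of the polynomial does not depend on the accuracy. The POMW policy with square-root weights is within a factor 2 of the optimal total AoI. We do not claim that its factors 2 and $12/\pi$ are tight. Future work includes reducing the tower dependence on $1/\varepsilon$ and treating arrivals with memory.

## Appendix A: Proof of Proposition 2

We proceed upward through the bands. Fix $j$, $\mathbf e$ and a strategy $\chi$. For a light node, let $v_i(h,\sigma,I)$ be the probability, given $h$, of state $\sigma$ and poll decision $I\in\{0,1\}$. If $h'$ is the history of the preceding step and $\Pi_i$ is the state transition law, then

$$\sum_Iv_i(h,\sigma,I)=\sum_{\sigma',I'}v_i(h',\sigma',I')\,\Pi_i(\sigma\mid\sigma',I').$$

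In step 1, the right side is the initial law. These equations hold because histories do not depend on the light nodes. Conversely, normalizing a nonnegative solution gives polling rules that realize it. Both $c(h)$ and $\ell(h)$ are affine in these variables and the stage-3 probabilities. Hence $\Phi_j$ is the minimum of at most $Q$ linear programs. Each is feasible, because the quanta alone have load at most $1+K/g$.

The coefficients involve large powers of $\gamma_i$ and $1-p_i$, including those in the closed form of $f_i$. We approximate them by repeated squaring. Each node has a number of random variables per frame bounded in terms of $n$, and a light node has cost and load coefficients at most $C\mu_i$ and $M\mu_i$. So a function of $n$ times polynomially many bits suffices to ensure that, for every plan, each $\ell(h)$ changes by at most $1/(4n)$, and $\bar c$ and $\bar\ell$ change by at most $\Delta^2/(4C)$.

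For each $\nu\in\{0,\Delta,2\Delta,\dots,C/\Delta\}$, solve the approximate programs with load bound $1+5/(4n)$ and keep the best plan. Its true loads are at most $1+3/(2n)$, and its true objective is at most $\Phi_j(\nu,\mathbf e)+\Delta$. Label it with multiples of $\Delta$ satisfying

$$c-\bar c,\ \ u-\bar\ell\ \in[\epsilon_j,\epsilon_j+3\Delta],$$

and then replace $c$ by $\min\{c,C_j\}$. Finally, add the idle item.

For $\nu\le C/\Delta$, use the plan for the nearest grid point below $\nu$. Since $\bar\ell\le2$ and $\Phi_j$ is nondecreasing, (10) follows. For larger $\nu$, the idle item gives $\Psi_j\le C\le\nu\Delta$.

Each menu has $O(C/\Delta^2)$ items, and rounding prevents the bit lengths of labels from growing across bands. The time bound follows from polynomial-time linear programming. ∎

## Appendix B: Proof of Proposition 3

*(a)* Give each possible request its own list of independent channel outcomes. Served attempts read the list in order, and the AP's draws for unserved attempts continue it. Condition on $\varphi$, these lists, the probe choices and outcomes, and the AP's randomness other than the shadow bits.

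The shadow bits are now set one at a time, in an order determined by the bits already set. Each is copied from a fresh coin or from an epoch indicator not used before. Given its predecessors, it is therefore Bernoulli($\lambda_i$). So the shadow bits are independent of each other and of the variables on which we conditioned.

The simulated process is a fixed function of the window indicators, the lists and the AP's draws. It does not depend on which attempts are served. Windows are disjoint and have the model's lengths, and the choice of items never depends on a light node. This proves (a).

*(b)* We use induction on $j$. The idle item is immediate, and the cost never exceeds $C_j$. Given $h_s^0$, the requests of step $s$ have expected length at most $b_j\ell(h_s^0)$, including those of lower bands.

If $j=0$, or if the band has no heavy node, using $h_s^0$ in place of $h_s$ changes neither the load nor stage 3. Otherwise the quanta contain at most $2b_j$ attempts, so (5) gives

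$$\Pr(\text{step }s\text{ is interrupted})\le2K/g. \tag{11}$$

The substitution thus adds at most $4K/g$ to the expected load and $2CK/g$ to the expected cost. Both are at most $\epsilon_j$.

*(c)* Band 0 is always served. Fix a step of band $j\ge1$, write $b=b_j$, and condition on the item and on $h_s^0$. We bound three deviations, each of size $b/(6n)$.

- The light requests of band $j$ are independent. By (5), their total length has variance at most $\sum2/p_i^2\le2M^2b^2/F$.
- Let $W_f$ be the total request length of the lower bands in subframe $f$, and let $z$ collect the type sequences of their light sparse nodes. Then $\mathbb E[\sum_fW_f\mid z]$ is a constant plus one independent term in $[0,M\mu_ib]$ for each such node. Its variance is at most $M^2b^2/F$.
- Given $z$, the $W_f$ are independent. The lower bands occupy at most $\min\{W_f,2b/g\}$ service slots of subframe $f$. Hoeffding's inequality applies to these truncated variables.

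By Chebyshev's and Hoeffding's inequalities, the probability of any of the three upward deviations is at most

$$108n^2M^2/F+e^{-g/(72n^2)}\le M^{-2}.$$

If none occurs, the slots used by lower bands and the requests of band $j$ total at most $b\ell(h_s^0)+b/(2n)\le(1+2/n)b$. Every request of band $j$ is then completed. By (5), unfinished requests contribute at most $1/M$ to the sum in (c).

All other fictitious polls are simulated after an interruption. Weight a poll of node $i$ by $1/(p_ib)$. Given $h_s$, the light polls have expected weight at most $\ell(h_s)\le2$. Each further quantum succeeds with probability at most $p_iq$, so it contributes at most $q/b$ in expectation. These contributions total at most 2. By (11), the at most $K$ bands with heavy nodes contribute at most $8K^2/g$ together. ∎

## Appendix C: Proof of Theorem 1

Fix a policy, a node and a horizon $T$. The successes split $1,\dots,T$ into $I$ intervals. On an interval of length $m$, $k_t$ is a constant $k$ and $m_t$ runs through $1,\dots,m$. Put $\bar x=T/\mathbb EI\ge1$ and $\bar D=T^{-1}\sum_t\mathbb ED_t$.

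Let $Z$ be geometric with parameter $\lambda$. A sum of $Z$ independent exponential variables of mean $\lambda$ is exponential with mean 1. Conditional Jensen's inequality therefore gives

$$\mathbb E\sqrt{\lambda Z}\ge\sqrt\pi/2,\qquad\mathbb E\min\{\lambda Z,u\}\ge1-e^{-u}. \tag{12}$$

*First bound.* By (2), $w_l(k)/l$ is nonincreasing in $l$. Chebyshev's sum inequality with weights $l$, followed by Cauchy–Schwarz, bounds the sum of $G_t$ over an interval:

$$\sum_{l=1}^m(m-l+1)w_l\ge\frac{m+2}3\sum_{l=1}^mw_l\ge\frac13\Big(\sum_{l=1}^m\sqrt{w_l}\Big)^2.$$

Apply Cauchy–Schwarz over the intervals and then in expectation. This yields

$$\sum_t\mathbb EG_t\ge\frac1{3\,\mathbb EI}\Big(\sum_t\mathbb E\sqrt{w_{m_t}(k_t)}\Big)^2.$$

The quantity $w_{m_t}(k_t)=1+\gamma^{m_t-1}(\lambda k_t-1)$ is the conditional mean of $\lambda d_{t-1}$, given the observations before slot $t$. Its expected square root is thus at least $\mathbb E\sqrt{\lambda d_{t-1}}$, which tends to $\mathbb E\sqrt{\lambda Z}$. By (12),

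$$\bar D\ge1/\lambda+(\pi/12-o(1))\,\bar x. \tag{13}$$

*Second bound.* We claim that

$$\bar D\ge1/(2\lambda)+(1/2-o(1))\,\bar x. \tag{14}$$

Put $a=\lambda\bar x$. If $a\le2$, this follows from (13), since $\pi/12>1/4$. Suppose that $a>2$. For an interval, put $u=\lambda m$ and $\kappa=\min\{\lambda k,1\}$. The sum of $\lambda^2D_t$ over the interval is at least $\kappa u+u^2/2$, and

$$\kappa u+\frac{u^2}2-\Big(a+\frac12\Big)u+\frac{a^2}2\ \ge\ \frac{(u-a)^2-|u-a|}2+a\Big(\kappa-\frac12\Big). \tag{15}$$

By (1) and (12), at the success ending this interval, the next value of $\kappa$ has conditional mean at least $1-e^{-\min\{u,1\}}$. Pair the first term on the right of (15) with the second term of the next interval. Each pair has conditional mean at least

$$\psi=\frac{(u-a)^2-|u-a|}2+a\Big(\frac12-e^{-\min\{u,1\}}\Big).$$

If $u\ge1$, then $\psi\ge-1/8+1-2/e>0$. If $u<1$, then $\partial\psi/\partial a=a-u-e^{-u}>0$, and at $a=2$ the inequality $e^{-u}\le1-u+u^2/2$ gives $\psi\ge u(1-u)/2\ge0$.

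The two unpaired terms total at least $-a$. Summing (15) and using $a\,\mathbb EI=\lambda T$ gives $\lambda^2T\bar D\ge(a+1)\lambda T/2-a$. This proves (14).

Finally, at most one attempt is made per slot, so $\sum_i(\mathbb EI_i-1)/p_i\le T$. Hence $\sum_i1/(p_i\bar x_i)\le1+o(1)$, and Cauchy–Schwarz gives $\sum_i\omega_i\bar x_i\ge(1-o(1))NR_1$. Summing (13) and (14) with weights $\omega_i/N$ proves the theorem. ∎

## Appendix D: Proof of the Lower Bound in Theorem 2

### 1) The induction statement

Consider one frame of band $j$ in the real network. Call a node *inner* if it is an ordinary node of a band at most $j$, or a heavy sparse node with signal band at most $j$.

A *frame policy* schedules the nodes of bands $0,\dots,j$, at most one per slot. It sees its channel outcomes and, at a success of an inner node, all epochs of that node in the frame so far. It may also use any randomness independent of these channel outcomes and epochs.

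We treat the environment $\mathbf e$, and the type sequences $z$ of the light sparse nodes in these bands, as fixed parameters. Let $\mathsf C$ be the frame average of the coarse cost of these bands, and $\mathsf U$ the fraction of slots they use. Put

$$\delta_j=\sum_{l\le j}(6\Delta+3\epsilon_l)\le\frac1{4n}.$$

We construct functions $\rho_j$ such that every frame policy satisfies, for every $\nu\ge0$,

$$\mathbb E[\mathsf C+\nu\mathsf U]\ge\Psi_j(\nu,\mathbf e)+\rho_j(\nu,\mathbf e,z)-(1+\nu)\delta_j. \tag{16}$$

The term $\rho_j$ corrects for the difference between the actual types and their laws. We show in part 6 that it is small on average. For $j=-1$ all terms are zero. Assume (16) for $j-1$, fix $\nu$, $\mathbf e$, $z$ and a frame policy, and write $b=b_j$. For $j=0$, all subframe terms below are zero.

### 2) Dual prices

Let $\mathrm{val}(\chi)$ be the value of the exact linear program for strategy $\chi$. Histories of probability zero can be made idle and omitted. Let $\kappa(h)P_\chi(h)/M_j$ be optimal multipliers of the load constraints, and put $\nu_h=\nu+\kappa(h)$. Both depend on $\chi$.

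We claim that

$$0\le\kappa(h)\le2nMC. \tag{17}$$

Modify an optimal plan by making stages 2 and 3 idle at $h$ and all its extensions. The objective rises by at most $CP_\chi(h)$. No load rises, and the constraint at $h$ has slack at least $1/(2n)$. The Lagrangian of the modified plan is at least $\mathrm{val}(\chi)$, which gives (17).

Let $c^H(h)$ and $\ell^H(h)$ be the cost and load of the heavy nodes of band $j$. The Lagrangian separates, so strong duality gives

$$M_j\,\mathrm{val}(\chi)=\sum_hP_\chi(h)\Big[c^H(h)+\nu_h\ell^H(h)+\Psi_{j-1}(\nu_h,\mathbf e(h))-\kappa(h)\Big(1+\frac1n\Big)\Big]+\sum_i\bar v_i^\chi. \tag{18}$$

The last sum is over the light nodes of band $j$. Here $v_i^\chi(\sigma)$ is the optimal total cost of node $i$ alone from initial state $\sigma$, when it observes the histories and pays $\nu_h/(p_ib)$ per poll. Its mean under the model's initial law is $\bar v_i^\chi$.

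Let $V_{i,s}(h,\sigma)$ be the corresponding cost-to-go after stage 1 of step $s$. Let $\bar V_{i,s+1}(h,\sigma)$ be the mean of $V_{i,s+1}$ over the next history, with $\bar V_{i,M_j+1}=0$ and $\bar V_{i,1}=v_i^\chi$. Never polling is allowed, so these values lie between 0 and $C\mu_i$ times the number of remaining steps.

### 3) A strategy that imitates the policy

In each step, group the successive attempts of each heavy node of band $j$ into blocks of $q$, with outcomes sampled in advance. Let $\zeta$ record which blocks contain a success, together with all heavy indicators that stage 1 can reveal. Generate the individual outcomes and epochs from $\zeta$ and independent auxiliary variables. Let $\xi$ consist of these auxiliary variables and all other randomness. Then $\xi$ and $\zeta$ are independent.

For fixed $\xi$, simulate the policy, and order a quantum whenever it starts a new block. At most $b/q+K$ blocks are started per step, and at most one if $j=0$. Every part of $\zeta$ that the simulation needs has been revealed by stage 1 when it is needed. This defines a strategy $\hat\chi$ that depends only on $\xi$.

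Let $h_s(\chi)$ be the history produced by $\chi$ from $\zeta$, and put $h_s=h_s(\hat\chi)$. Given $\xi$, these histories have law $P_{\hat\chi}$, and $h_s$ determines the real run through step $s$. The model polls include the real ones, so $c^H(h_s)$ is at most the policy's coarse cost for these heavy nodes. Also, $\ell^H(h_s)$ exceeds their fraction of the step's slots by at most $\epsilon_j$.

For each subframe, condition on the past and on all epochs of the heavy nodes with signal band $j$. The policy then restricts to a frame policy of band $j-1$. Take the conditional means of its cost and channel use. Let $\bar C_s$ and $\bar U_s$ be their averages over the $g$ subframes of step $s$. By induction,

$$\bar C_s+\nu_{h_s}\bar U_s+(1+\nu_{h_s})\delta_{j-1}\ge\Psi_{j-1}(\nu_{h_s},\mathbf e(h_s))+\bar\rho(h_s). \tag{19}$$

Here $\bar\rho(h)$ is the average of $\rho_{j-1}(\nu_h,\mathbf e(h),\cdot)$ over the restrictions of $z$ to those subframes. The random price is allowed because the conditional inequalities hold simultaneously for its finitely many possible values.

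Let $c_{i,s}$, $I_{i,s}$ and $\sigma_{i,s}$ be the coarse cost, poll indicator and state of light node $i$ in the real run. Using the prices of $\hat\chi$, define

$$\hat c_s=c^H(h_s)+\sum_ic_{i,s}+\bar C_s+\delta_{j-1},\qquad\hat\ell_s=\ell^H(h_s)+\sum_i\frac{I_{i,s}}{p_ib}+\bar U_s+\delta_{j-1},$$

$$\mathcal L=\frac1{M_j}\sum_s\Big[\hat c_s+\nu\hat\ell_s+\kappa(h_s)\Big(\hat\ell_s-1-\frac1n\Big)\Big].$$

We bound $\mathbb E\mathcal L$ from both sides.

### 4) Upper bound on $\mathbb E\mathcal L$

Let $\eta_s$ be the sum of $(\mathbf 1\{\text{success}\}/p_i-1)/b$ over the attempts of the light nodes of band $j$ in step $s$. Its terms are martingale differences. By (5), $\mathbb E\eta_s=0$ and $\mathbb E\eta_s^2\le M/F$.

Let $\eta_s'$ be $\bar U_s$ minus the fraction of the step actually used by lower bands. It has mean zero and is at most 1. By Azuma's inequality and (4), it exceeds $1/(2n)$ with probability at most $e^{-g/(8n^2)}\le M^{-3}$.

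If $\mathsf U_s\le1$ is the fraction of step $s$ used by bands $0,\dots,j$, then

$$\hat\ell_s\le\mathsf U_s+\epsilon_j+\delta_{j-1}+\eta_s+\eta_s',\qquad\text{so}\qquad\hat\ell_s-1-\frac1n\le\eta_s+\eta_s'-\frac1{2n}.$$

In an inactive band, $\kappa(h_s)$ is deterministic, so its term in $\mathcal L$ has nonpositive mean. In an active band, (17) and (4) bound that mean by $2nMC(\sqrt{M/F}+M^{-3})\le\delta$. Therefore

$$\mathbb E\mathcal L\le\mathbb E[\mathsf C+\nu\mathsf U]+(1+\nu)(\delta_{j-1}+\epsilon_j). \tag{20}$$

### 5) Lower bound on $\mathbb E\mathcal L$

Fix any strategy $\chi$ and use its value functions, but keep the states and polls of the real run. Let $X_{i,s}^\chi$ be

$$c_{i,s}+\bar V_{i,s+1}(h_s(\chi),\sigma_{i,s+1})$$

minus its mean under $\Pi_i(\cdot\mid\sigma_{i,s},I_{i,s})$. Put $X^\chi=\sum_{i,s}X_{i,s}^\chi$. A term can be nonzero only when an ordinary light node is polled.

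Condition on all underlying randomness except the epochs of the ordinary light nodes of band $j$. At such a node's first success in a step, expose its epochs up to the end of that step. The newly exposed epochs are independent of the run so far. In order of exposure, the $X_{i,s}^\chi$ are thus martingale differences bounded by $MC\mu_i$. Hence

$$\mathbb EX^\chi=0,\qquad\mathbb E(X^\chi)^2\le M^3C^2/F.$$

In an inactive band this gives $\mathbb EX^{\hat\chi}=0$. In an active band, $\mathbb E|X^{\hat\chi}|\le\sum_\chi\mathbb E|X^\chi|\le\delta$ by (4).

For $\chi=\hat\chi$, Bellman's inequality reads

$$c_{i,s}+\frac{\nu_{h_s}I_{i,s}}{p_ib}\ge V_{i,s}(h_s,\sigma_{i,s})-\bar V_{i,s+1}(h_s,\sigma_{i,s+1})+X_{i,s}^{\hat\chi}.$$

The state $\sigma_{i,s}$ is determined by $\xi$ and $h_{s-1}$. So $V_{i,s}(h_s,\sigma_{i,s})$ and $\bar V_{i,s}(h_{s-1},\sigma_{i,s})$ have the same mean, and the inequalities telescope in expectation. Combining them with (18) and (19) gives

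$$\mathbb E\mathcal L\ge\mathbb E[\mathrm{val}(\hat\chi)+\rho^{\hat\chi}]-\epsilon_j,$$

where

$$\rho^\chi=\frac1{M_j}\sum_i\big(v_i^\chi(\sigma_{i,1})-\bar v_i^\chi\big)+\frac1{M_j}\sum_hP_\chi(h)\bar\rho(h). \tag{21}$$

The initial states are determined by $z$, so $\rho^\chi$ does not depend on the policy. Define $\rho_j=\min_\chi\rho^\chi$. Since $\mathrm{val}(\hat\chi)\ge\Phi_j(\nu,\mathbf e)$, inequalities (10) and (20) prove (16).

### 6) Averaging over the types

Now let $z$ have its true law, in any frame after the initial period. The first part of (21) is a sum of independent centered terms bounded by $C\mu_i$. It is independent of the second part, which involves other nodes and is a convex combination of values of $\rho_{j-1}$.

Let $r_j$ be the supremum of $\mathbb E\rho_j^2$ over fixed $\nu$, $\mathbf e$ and such frames. Then

$$r_j\le Q_j\Big(r_{j-1}+C^2\sum_{i\text{ light in band }j}\mu_i^2\Big),$$

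where $Q_j=Q$ for active bands and $Q_j=1$ otherwise. Hence $r_{j^*}\le Q^{2K}C^2/F\le(4n)^{-2}$.

Take any policy and any frame of band $j^*$ after the first. Given the past and all epochs of the light sparse nodes, the policy is a frame policy. Thus (16) with $\nu=0$ gives $\mathbb E\mathsf C\ge\Psi^*-1/(2n)$.

It remains to pass from coarse costs to true ones. Let $b$ be the step length of node $i$. Let $b'$ be that of its signal band, with $b'=b$ for an ordinary node. Then $b-1\le x_i/g$ and $b'-1\le y_i/g$.

For a slot $t$ in step $s$, the last success is no later than the end of step $s'$. The last delivered epoch is no later than the end of step $s''$. Therefore

$$m_{t+1,i}\ge\tilde m_i-(b-1),\qquad D_{t+1,i}\ge\tilde D_i-(b'-1).$$

By monotonicity and (7), $f_i(D_{t+1,i},m_{t+1,i})\ge f_i(\tilde D_i,\tilde m_i)-3Hx_i/g$. The weighted errors total at most $3H/g\le1/(2n)$. The nodes set aside have nonnegative excess, so (6) gives $R^\pi\ge L$. ∎

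## Appendix E: Proof of the Upper Bound in Theorem 2

### 1) Probes

Each probe slot yields a success of node $i$ with probability $1/x_i$, independently of arrivals. Fix $\varphi$ and a slot. Let $Z$ be the time since the node's last successful probe, counting slot 0 as one, and let $d'$ be the local age seen there. Then $m\le Z$ and $D\le Z+d'$.

The variable $Z$ is stochastically at most $n+3$ times a geometric variable of mean $x_i$. Given $Z$, the variable $d'$ is stochastically at most a geometric variable of mean $1/\lambda_i$. This has three consequences.

- Every node has limiting mean excess at most $(n+3)x_i$. The nodes set aside thus contribute at most $4(n+3)/n^2=O(1/n)$ to $N(R^{NF}-R_0)$.
- By Markov's inequality, the probability that $m>Hx_i$ or $D>Hy_i$ is $O(n/H)=O(n^{-6})$.
- We have $f_i\le Z+d'$ if $\lambda_ix_i\ge1$, and $f_i\le\lambda_iDm\le Z(Z/x_i+\lambda_id')$ otherwise. In both cases,

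$$\mathbb Ef_i(D,m)^2=O(n^4x_i^2). \tag{22}$$

### 2) Bad slots

Call a regular slot $v$ *bad* for a retained node $i$ if any of the following holds.

1. For $t$ equal to this slot or attached to it, $m_{t+1,i}>Hx_i$ or $D_{t+1,i}>Hy_i$.
2. The slot is among the first $2HKx_i$ regular slots of its frame. For a sparse node, we also include the first $2Hy_i$ regular slots of a frame of the signal band.
3. The node has a fictitious poll in a step that meets the preceding $2HKx_i$ regular slots.
4. The node is sparse, and a bit in one of its last $M$ windows read was guessed.

Averaged over slots, the first three events have probabilities $O(n^{-6})$, $O(HK/g)$ and $O(HKx_i\alpha_i/b)$, with $b$ and $b'$ as in Appendix D.

For the fourth, a window is followed by $3b'/n$ slots before it is read. These include at least $b'/n^2\ge gx_i$ probe slots, since $b'\ge g^2x_i$. A guess requires that none of them yield a success of node $i$. So this event has probability at most $Me^{-g}\le M^{-2}$.

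Let $P_i$ be the average probability of a bad slot. Since $\mu_ix_i=1/p_i$, Proposition 3(c) gives

$$\sum_i\mu_iP_i=O(n^{-6}+HK^3/g)=O(n^{-6}).$$

By (3), (22) and Cauchy–Schwarz, the bad slots and their attached slots contribute on average at most

$$O(n^2)\sum_i\mu_i\sqrt{P_i}\le O(n^2)\Big(\sum_i\mu_iP_i\Big)^{1/2}=O(1/n)$$

to $\sum_i\omega_i\mathbb Ef_i$.

### 3) Other slots

Let $v$ not be bad. Take the simulated values $\tilde D,\tilde m$ of the current step if the node is in band 0, and of the preceding step otherwise. Put

$$D^+=\tilde D+4(b'-1),\qquad m^+=\tilde m+3(b-1).$$

Let $\mathrm{len}(l)$ be the number of real slots in the last $l$ regular slots up to $v$, including their attached slots. We claim that, for $t$ equal to $v$ or attached to it,

$$m_{t+1,i}\le\mathrm{len}(m^+),\qquad D_{t+1,i}\le\mathrm{len}(D^+). \tag{23}$$

If a simulated value equals its cap in (9), the corresponding bound holds because event 1 does not occur. Otherwise the step $s'$ or $s''$ that defines it exists, because event 2 does not occur.

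The poll in step $s'$ is not fictitious, because event 3 does not occur. So there was a success in that step, which gives the first bound. The window of step $s''$ contains a shadow 1. It was not guessed, because events 3 and 4 do not occur. Hence an epoch no earlier than the start of that window has been delivered, which gives the second bound. The multiples of $b-1$ and $b'-1$ cover the shift by one step and the position of the window.

Write $\mathrm{len}(l)=l(1+3\theta_l)$ with $\theta_l\in[0,1]$. By (8) and (23), the sum of $f_i$ over $v$ and its attached slots is at most

$$(1+3\theta_1)(1+48\theta_{D^+})(1+3\theta_{m^+})\,f_i(D^+,m^+).$$

We may now drop the requirement that events 1, 3 and 4 fail, since this bound is nonnegative. By Proposition 3(a), the phase is independent of the simulated process. Given that process, each $\theta$ has mean $1/n$, so the product of the three factors has mean $1+O(1/n)$. By (7),

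$$f_i(D^+,m^+)\le f_i(\tilde D,\tilde m)+O(Hx_i/g).$$

Average over the regular slots and apply Proposition 3(b). There are at least as many real slots as regular ones, so the long-run average of $\sum_i\omega_i\mathbb Ef_i$ is at most $(1+O(1/n))\Psi^*+O(1/n)$.

Finally, Appendix D, the proof of Corollary 1 and (3) give $\Psi^*\le NR_1+J_0+1/n\le3$. Using (6) and adding the nodes set aside, we obtain $N(R^{NF}-L)=O(1/n)$. ∎
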